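\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vb}{\vspace{3mm}}
\newcommand{\OU}{\mbox{\sc ou}}
\newcommand{\ROU}{\mbox{\sc rou}}
\newcommand{\LDP}{\mbox{\sc ldp}}
\newcommand{\DD}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Sharp bounds on the decay rates of\\ reflected Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Huang, Mandjes and Spreij showed that reflecting barriers around the mean of a one-dimensional Ornstein-Uhlenbeck ($\OU$) process leave its transient small-noise decay rates unchanged. We determine how much of this survives in $\R^n$, for a symmetric positive definite drift matrix, isotropic noise, and normal reflection in a convex domain. For arbitrary starting and end points we prove a lower bound on the decay rate for which the one-dimensional reflected process is extremal. For the process started at the mean, it follows that reflection changes the decay rate by at most the factor $\kappa_1=\sup_{u>0}(1+1/u)(1-e^{-u})\approx1.2984$, in every dimension. A reduction by a factor arbitrarily close to $\kappa_1$ occurs already in a square. We also find the optimal factor for $k$ observation times. For the same starting point, convex reflection never increases the decay rate if and only if the drift matrix has at most two distinct eigenvalues. Over bounded smooth domains that need not be convex, the optimal factor of reduction is $4/3$; over non-symmetric drift matrices the reduction is unbounded.
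\end{abstract}

\section{Introduction}
Ornstein-Uhlenbeck ($\OU$) processes are the standard model for fluctuations around an equilibrium. If the quantity being modelled is confined, as a queue length is, then one is led to the reflected version ($\ROU$); see Ward and Glynn \cite{WG}. Reflection destroys the Gaussian transition law. It is therefore useful to know how large an error is made by ignoring the boundary when estimating the probability of a rare event.

In dimension one, Huang, Mandjes and Spreij \cite{HMS} showed that on the logarithmic scale there is no error. For drift $\alpha-\gamma y$ and noise $\sqrt\epsilon\sigma\,\DD B_t$, the probability of exceeding at time $T$ a level $b$ above the mean path $x(T)$ decays exponentially in $1/\epsilon$ at rate
\begin{equation}\label{HMSrate}
\frac{\gamma}{\sigma^2}\,\frac{(b-x(T))^2}{1-e^{-2\gamma T}}.
\end{equation}
This holds with no, one or two barriers, provided that $\alpha/\gamma$ and $b$ are interior to the state space. Their reason is that the most likely $\OU$ path stays between the barriers, where the two action functionals agree. Later work on such processes has treated local times and other additive functionals over long horizons \cite{BT,FKZ,GW,MS}. In several dimensions a new effect appears, familiar from reflected Brownian motion \cite{ADH}: a path can lower its cost by sliding along the boundary. Our aim is to quantify the effect of the boundary in that setting.

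\vb

Let $\Gamma$ be a symmetric positive definite $n\times n$ matrix and $B$ a standard Brownian motion in $\R^n$. By a \emph{convex domain} $D$ we mean a closed convex set with nonempty interior, possibly $\R^n$ itself. We consider
\[
\DD X^\epsilon_t=-\Gamma X^\epsilon_t\,\DD t+\sqrt\epsilon\,\DD B_t,\qquad
\DD Y^\epsilon_t=-\Gamma Y^\epsilon_t\,\DD t+\sqrt\epsilon\,\DD B_t+\DD\xi^\epsilon_t,
\]
where $\xi^\epsilon$ keeps $Y^\epsilon$ in $D$ by pushing along an inward normal at the boundary. A translation has put the mean of $\OU$ at $0$, and a factor $\sigma$ has been absorbed in $\epsilon$. We write $V_T(x,a)$ and $V^D_T(x,a)$ for the large-deviations rate functions of $X^\epsilon_T$ and $Y^\epsilon_T$ at $a$, given the starting point $x$, and call them \emph{decay rates}. Section \ref{SEC2} recalls their variational form.

\vb

Our first goal is a lower bound on $V^D_T(x,a)$ that holds for all $n$, $\Gamma$ and convex $D$. In Section \ref{SEC3} we show that the one-dimensional rate (\ref{HMSrate}), evaluated at suitable effective parameters, is such a bound, and that it is attained. Since the most likely path in a general domain is not available, we construct a function whose increase along every path is controlled by the action. Section \ref{SEC4} deduces that, for $0,a\in D$,
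\begin{equation}\label{main}
\kappa_1^{-1}\,V_T(0,a)\leqslant V^D_T(0,a)\leqslant\kappa_1V_T(0,a),\qquad
\kappa_k:=\sup_{u>0}\Big(k+\frac1u\Big)(1-e^{-u}).
\end{equation}
The constant $\kappa_1^{-1}\approx0.770$ on the left cannot be increased, even if $D$ is required to be a square with the mean in its interior. Thus a convex boundary can remove about 23\% of the exponent, and no more. For the joint law at $k$ times the optimal constant is $\kappa_k^{-1}$.

The closest earlier estimates that we know of concern the action $\int(|f'|^2+|\nabla F(f)|^2)\,\DD t$ for a general convex potential $F$, which has been studied in connection with the Schr\"odinger problem \cite{ABB,CCG,GLR,MTV}. These works provide upper bounds on the minimal action. One of them, due to Monsaingeon, Tamanini and Vorotnikov \cite{MTV}, enters (\ref{main}) and is recalled as Proposition \ref{UP}. Our lower bound exploits the additional fact that for $\OU$ the square root of the potential is convex. To our knowledge this bound and the optimal constants are new.

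\vb

Our second goal is the sign of the effect. Whether confinement increases a Neumann heat kernel was asked by Chavel \cite{Ch}; for Brownian motion in nested convex domains, Bass and Burdzy \cite{BB} gave counterexamples. For $\ROU$ the question already arises on the logarithmic scale. In Section \ref{SEC5} we prove, for each fixed $T$, that $V^D_T(0,\cdot)\leqslant V_T(0,\cdot)$ holds on every convex domain containing $0$ exactly when $\Gamma$ has at most two distinct eigenvalues. In particular this inequality always holds in the plane. Section \ref{SEC6} discusses what happens without convexity, without symmetry, and for other starting points.

\section{Transient asymptotics for reflected Ornstein-Uhlenbeck}\label{SEC2}
This section expresses the decay rates as variational problems and collects the known estimates that we need. We write $|y|$ for the Euclidean norm, and
\[
\|y\|:=\ip{y}{\Gamma y}^{1/2},\qquad \phi_T(\gamma):=\frac{\gamma}{1-e^{-2\gamma T}}.
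\]
Since $X^\epsilon_T$ is Gaussian with covariance matrix $\frac\epsilon2\phi_T(\Gamma)^{-1}$,
\begin{equation}\label{free}
V_T(x,a)=\ip{a-e^{-\Gamma T}x}{\phi_T(\Gamma)(a-e^{-\Gamma T}x)}.
\end{equation}
For $y\in D$, let $\NN_D(y):=\{v:\ip{v}{y-z}\geqslant0\text{ for all }z\in D\}$ be the outward normal cone. We use the following case of a known sample-path large deviations principle ($\LDP$).

\begin{theorem}[Ren, Xu and Zhang {\cite[Thm.\ 3.1]{RXZ}}]\label{LDP}
Let $D$ be a convex domain, $x\in D$, and $\Gamma$ any real $n\times n$ matrix. Then $Y^\epsilon$, started at $x$, satisfies the $\LDP$ in $C([0,T];D)$ with the good rate function
\[
I(f)=\inf\Big\{\frac12\int_0^T|w|^2\,\DD t:\ w\in L^2,\ f'\in-\Gamma f+w-\NN_D(f),\ f(0)=x\Big\}.
\]
\end{theorem}

The inclusion may be read almost everywhere, by the following fact \cite[Thms.\ 3.4 and 3.6]{Br}. If $\Psi$ is convex and lower semicontinuous, $\Psi(z_0)$ is finite and $w\in L^2$, then
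\begin{equation}\label{incl}
z'\in w-\partial\Psi(z),\qquad z(0)=z_0,
\end{equation}
has a unique absolutely continuous solution, and $z'\in L^2$. Two solutions from $z_0$ satisfy $|z(t)-\tilde z(t)|\leqslant\int_0^t|w-\tilde w|\,\DD s$. By Picard iteration, existence and uniqueness therefore persist if $w(t)$ is replaced by $A(t)z(t)$, with $A$ a continuous matrix function.

Call $(f,N)$ an \emph{admissible pair} from $x$ to $a$ if $f:[0,T]\to D$ is absolutely continuous, $f(0)=x$, $f(T)=a$, the functions $f'$ and $N$ are in $L^2$, and $N(t)\in\NN_D(f(t))$ a.e. Throughout we put
\[
G:=\Gamma f+N,
\]
and call $\frac12\int_0^T|f'+G|^2\,\DD t$ the \emph{cost} of the pair. By the contraction principle, $V^D_T(x,a)$ is the infimum of the cost over admissible pairs from $x$ to $a$.

For almost every $t$, the function $s\mapsto\ip{N(t)}{f(s)}$ is differentiable and maximal at $s=t$. Hence
\begin{equation}\label{orth}
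\ip{N}{f'}=0\quad\text{a.e.}
\end{equation}
So $\ip{G}{f'}$ is the derivative of $\frac12\|f\|^2$, and the cost equals
\begin{equation}\label{cost}
\frac12\big(\|a\|^2-\|x\|^2\big)+\frac12\int_0^T\big(|f'|^2+|G|^2\big)\,\DD t.
\end{equation}
Reversing time preserves both admissibility and the last integral, which gives
\begin{equation}\label{rev}
V^D_T(x,a)+\|x\|^2=V^D_T(a,x)+\|a\|^2.
\end{equation}
From (\ref{rev}), and from (\ref{cost}) with the Cauchy-Schwarz inequality, we obtain the two classical lower bounds
\begin{equation}\label{easy}
V^D_T(x,a)\geqslant\|a\|^2-\|x\|^2,\qquad
V^D_T(x,a)\geqslant\frac{\|a\|^2-\|x\|^2}2+\frac{|a-x|^2}{2T}.
\end{equation}

The next bound is an instance of the main estimate of \cite{MTV}; see Section 2.1 there. For completeness we give a short proof, which is a deterministic version of the coupling in \cite{ATW}.

\begin{proposition}\label{UP}
For every convex domain $D$ and all $x,a\in D$,
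\[
V^D_T(x,a)\leqslant\|a\|^2+\frac{|a-x|^2}{2T}.
\]
\end{proposition}
\begin{proof}
Let $v:=|a-x|/T$. Solve (\ref{incl}) from $(x,a)$ with $w=0$, where
\[
\Psi(z_1,z_2):=\tfrac12\|z_1\|^2+\tfrac12\|z_2\|^2+v|z_1-z_2|
\]
on $D\times D$, and $\Psi:=\infty$ elsewhere. Until $z_1$ and $z_2$ meet we have, with $e:=(z_1-z_2)/|z_1-z_2|$ and $N_i\in\NN_D(z_i)$,
\[
z_1'=-\Gamma z_1-N_1-ve,\qquad z_2'=-\Gamma z_2-N_2+ve.
\]
Since $\ip{\Gamma(z_1-z_2)+N_1-N_2}{e}\geqslant0$, the distance $|z_1-z_2|$ decreases at rate at least $2v$. So the paths meet by time $T/2$. From then until time $T/2$, let both follow the path of zero cost. This gives admissible pairs on $[0,T/2]$ from $x$ and from $a$ to a common point $z$, each of cost at most $v^2T/4$. Concatenate the first with the reversal of the second. By (\ref{cost}), the total cost is at most $v^2T/2+\|a\|^2-\|z\|^2$.
\end{proof}

\section{Lower bound on the decay rate}\label{SEC3}
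The goal of this section is to find the smallest possible value of $V^D_T(x,a)$, given $T$ and the three numbers
\[
p:=\|x\|,\qquad q:=\|a\|,\qquad \ell:=|a-x|,
\]
where $p\neq q$. The convex domain $D$ need not contain $0$ here. As in the Maupertuis-Jacobi principle of mechanics, we compare the action with a weighted length. For $c>0$, $r\geqslant0$ and $g\geqslant p$, define
\[
\Phi(r,g):=\int_0^1\sqrt{c^2r^2+(g-p)^2\big(p+s(g-p)\big)^2}\,\DD s.
\]
The following lemma is the key step.

\begin{lemma}\label{CAL}
Let $q>p$ and $c>0$. Every admissible pair from $x$ to $a$ satisfies
\[
\int_0^T|f'|\sqrt{c^2+|G|^2}\,\DD t\geqslant\Phi(\ell,q).
\]
\end{lemma}
\begin{proof}
Put $U(y):=\Phi(|y-x|,\max\{\|y\|,p\})$. This function is continuous, with $U(x)=0$ and $U(a)=\Phi(\ell,q)$. It is $C^1$ away from $x$, because $\Phi$ is smooth for $r>0$ and $\partial_g\Phi(r,p)=0$. We claim that, for almost every $t$ with $f(t)\neq x$,
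\begin{equation}\label{claim}
\frac{\DD}{\DD t}U(f)\leqslant|f'|\sqrt{c^2+|G|^2}.
\end{equation}
The lemma follows by integrating (\ref{claim}) from the last visit of $f$ to $x$.

Fix such a $t$, and write $r:=|f-x|$, $e:=(f-x)/r$ and $g:=\|f\|$. If $g\leqslant p$, then $\nabla U(f)=ce$, and (\ref{claim}) is clear. Let $g>p$. By (\ref{orth}),
\begin{equation}\label{dU}
\frac{\DD}{\DD t}U(f)=\ip{\alpha e+\beta G}{f'},\qquad
\alpha:=\partial_r\Phi(r,g),\quad\beta:=\frac{\partial_g\Phi(r,g)}g.
\end{equation}
With $h(s):=(g-p)(p+s(g-p))$ and $R(s):=\sqrt{c^2r^2+h(s)^2}$, we have
\[
\alpha=\int_0^1\frac{c^2r}{R(s)}\,\DD s>0,\qquad
\beta=\int_0^1\frac{h(s)}{R(s)}\,\frac{p+2s(g-p)}g\,\DD s.
\]
Set $m_0:=h(1)/r=g(g-p)/r$. In the integral for $\beta$, the first factor is nonnegative and increasing, and the second is a probability density on $[0,1]$. Therefore
\begin{equation}\label{beta}
0\leqslant\beta\leqslant\frac{h(1)}{R(1)}=\frac{m_0}{\sqrt{c^2+m_0^2}}<1.
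\end{equation}
Furthermore $(g-p)(p+2s(g-p))=h+sh'$, so that
\begin{equation}\label{euler}
\alpha+\beta m_0=\frac1r\int_0^1\frac{c^2r^2+h^2+shh'}{R}\,\DD s
=\frac1r\int_0^1(sR)'\,\DD s=\sqrt{c^2+m_0^2}.
\end{equation}
Now we use convexity. Since $x\in D$, we have $\ip{N}{f-x}\geqslant0$. Also $\ip{\Gamma f}{f-x}\geqslant g^2-gp$. Hence $m:=\ip Ge\geqslant m_0$. By (\ref{beta}), (\ref{euler}) and the Cauchy-Schwarz inequality,
\[
0\leqslant\alpha+\beta m\leqslant\sqrt{c^2+m_0^2}+\frac{m_0(m-m_0)}{\sqrt{c^2+m_0^2}}
=\frac{c^2+m_0m}{\sqrt{c^2+m_0^2}}\leqslant\sqrt{c^2+m^2}.
\]
It follows that
\[
|\alpha e+\beta G|^2=(\alpha+\beta m)^2+\beta^2(|G|^2-m^2)\leqslant c^2+|G|^2.
\]
Together with (\ref{dU}), this proves (\ref{claim}).
\end{proof}

We can now show that dimension one is extremal.

\begin{theorem}\label{LOW}
Let $D$ be a convex domain and $x,a\in D$, with $p\neq q$. Put
\[
\gamma:=\frac{(q-p)^2}{\ell^2},\qquad\tau:=\min\Big\{T,\frac1\gamma\Big|\log\frac qp\Big|\Big\},
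\]
where $\tau:=T$ if $pq=0$. Then
\begin{equation}\label{low}
V^D_T(x,a)\geqslant\frac{(q-pe^{-\gamma\tau})^2}{1-e^{-2\gamma\tau}}.
\end{equation}
For all $T,\ell>0$ and distinct $p,q\geqslant0$, equality holds for the one-dimensional $\ROU$ process with $\Gamma=\gamma$, $x=p/\sqrt\gamma$, $a=q/\sqrt\gamma$ and $D=[\min\{x,a\},\infty)$.
\end{theorem}
\begin{proof}
Adding $p^2$ to the right-hand side of (\ref{low}) gives an expression that is symmetric in $p$ and $q$. By (\ref{rev}) we may thus assume that $q>p$. Consider the one-dimensional optimal path of \cite{HMS} with horizon $\tau$, namely
\[
y(t):=\frac{c_1e^{\gamma t}-c_2e^{-\gamma t}}{\sqrt\gamma},\qquad
c_1:=\frac{q-pe^{-\gamma\tau}}{2\sinh\gamma\tau}>0,\qquad
c_2:=\frac{q-pe^{\gamma\tau}}{2\sinh\gamma\tau}\geqslant0.
\]
It increases from $p/\sqrt\gamma$ to $q/\sqrt\gamma$ on $[0,\tau]$. Its cost $\frac12\int_0^\tau(y'+\gamma y)^2\,\DD t=c_1^2(e^{2\gamma\tau}-1)$ is the right-hand side of (\ref{low}).

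If $c_2=0$, this value is $q^2-p^2$, and (\ref{low}) is the first bound in (\ref{easy}). Otherwise $\tau=T$. We then take $c^2:=4\gamma c_1c_2>0$, so that $y'=\sqrt{c^2+\gamma^2y^2}$. The substitution $\sqrt\gamma\,y=p+s(q-p)$ gives
\[
\frac12\int_0^T(y'^2+\gamma^2y^2)\,\DD t=\int_0^Ty'\sqrt{c^2+\gamma^2y^2}\,\DD t-\frac{c^2T}2=\Phi(\ell,q)-\frac{c^2T}2.
\]
For any admissible pair from $x$ to $a$, the arithmetic-geometric mean inequality and Lemma \ref{CAL} give
\[
\frac12\int_0^T\big(|f'|^2+|G|^2\big)\,\DD t\geqslant\int_0^T|f'|\sqrt{c^2+|G|^2}\,\DD t-\frac{c^2T}2\geqslant\Phi(\ell,q)-\frac{c^2T}2.
\]
By (\ref{cost}), the pair costs at least as much as $y$. This is (\ref{low}).

For the equality, let the one-dimensional path wait at the boundary point $x$ for a time $T-\tau$, and then follow $y$. Waiting costs nothing, as one sees by taking $N=-\gamma x$.
\end{proof}

If the process starts at the mean, then the bound is attained for each individual $\Gamma$ and $a$.

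\begin{corollary}\label{JEN}
Let $a\neq0$ and $\gamma_a:=\|a\|^2/|a|^2$. Over all convex domains $D$ containing $0$ and $a$,
\[
\min_DV^D_T(0,a)=|a|^2\phi_T(\gamma_a)=\frac{\|a\|^2}{1-e^{-2\gamma_aT}}.
\]
The minimum is attained by $D=\{y:\ip\nu y\leqslant0\}$, where $\nu:=\gamma_aa-\Gamma a$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{LOW} with $p=0$. Let $\lambda(t):=\sinh(\gamma_at)/\sinh(\gamma_aT)$. Since $\ip\nu a=0$, the pair $(f,N)=(\lambda a,\lambda\nu)$ is admissible in the stated domain. It has $G=\gamma_af$, so its cost is $|a|^2\phi_T(\gamma_a)$.
\end{proof}

\section{Comparison with Ornstein-Uhlenbeck}\label{SEC4}
This section identifies the largest factor by which the decay rates in two convex domains can differ. We allow several observation times $0=t_0<t_1<\dots<t_k$. Admissible pairs can be cut and concatenated, so for the process started at $a_0:=0$ the vector $(Y^\epsilon_{t_1},\dots,Y^\epsilon_{t_k})$ has the rate function
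\[
J^D(a_1,\dots,a_k):=\sum_{i=1}^kV^D_{t_i-t_{i-1}}(a_{i-1},a_i).
\]
The constants in (\ref{main}) satisfy $k\leqslant\kappa_k\leqslant k+1$. Numerically, $\kappa_1\approx1.298$ and $\kappa_2\approx2.218$.

\begin{proposition}\label{COMP}
If the convex domains $D$ and $D'$ both contain $0,a_1,\dots,a_k$, then $J^D(a_1,\dots,a_k)\leqslant\kappa_kJ^{D'}(a_1,\dots,a_k)$.
\end{proposition}
\begin{proof}
Write
\[
C_i:=V^{D'}_{t_i-t_{i-1}}(a_{i-1},a_i),\qquad
\delta_i:=\|a_i\|^2-\|a_{i-1}\|^2,\qquad
d_i:=\frac{|a_i-a_{i-1}|^2}{2(t_i-t_{i-1})}.
\]
By Proposition \ref{UP},
\[
J^D\leqslant\sum_{i=1}^k\big(\|a_i\|^2+d_i\big)=\sum_{i=1}^k\big((k-i+1)\delta_i+d_i\big).
\]
We bound the $i$-th term of the last sum by $\kappa_kC_i$. The first term vanishes if $a_1=0$. Otherwise put $u:=2\gamma_{a_1}t_1$. By Corollary \ref{JEN},
\[
k\delta_1+d_1=\Big(k+\frac1u\Big)\|a_1\|^2\leqslant\kappa_k\frac{\|a_1\|^2}{1-e^{-u}}\leqslant\kappa_kC_1.
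\]
For $i\geqslant2$, the bounds (\ref{easy}) read $\delta_i\leqslant C_i$ and $d_i+\delta_i/2\leqslant C_i$. So the $i$-th term is at most $(k-i+\frac32)C_i\leqslant\kappa_kC_i$.
\end{proof}

Our examples are planar, with standard basis $e_1,e_2$. They use the square and the matrices
\[
Q:=[-2,2]\times[0,4],\qquad\Gamma_M:=\begin{pmatrix}1&M\\M&M^2+1\end{pmatrix},\quad M>0.
\]
The eigenvalues of $\Gamma_M$ are $\lambda$ and $1/\lambda$, where $\lambda\to\infty$ as $M\to\infty$. Let $\omega$ and $1-\omega$ be the corresponding spectral weights of $e_1$. From $\omega\lambda+(1-\omega)/\lambda=1$ we get $\omega\lambda\to1$ and $\omega\to0$. Hence $\ip{e_1}{g(\Gamma_M)e_1}\to g(0+)+1$ whenever $g(0+)$ is finite and $g(s)/s\to1$ as $s\to\infty$. In (\ref{free}) we take $g=\phi_T$ and $g(s)=\phi_T(s)(1-e^{-sT})^2$, and find that
\begin{equation}\label{lim}
V_T(0,e_1)\to1+\frac1{2T},\qquad V_T(e_1,e_1)\to1\qquad(\Gamma=\Gamma_M,\ M\to\infty).
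\end{equation}

The mean lies on the boundary of $Q$. The next lemma moves it into the interior, in line with the assumption of \cite{HMS}. Its proof uses neither convexity of $D$ nor symmetry of $\Gamma$.

\begin{lemma}\label{SHIFT}
Let $(f,N)$ be admissible from $x$ to $a$ in $D\subset\R^2$. Suppose that, for some $s_0>0$, the point $f(t)+se_2$ is interior to $D$ for all $t$ and all $s\in(0,s_0]$. Then $x$ and $a$ are interior to $D_\delta:=D-\delta e_2$ for $0<\delta\leqslant s_0$, and $\limsup_{\delta\downarrow0}V^{D_\delta}_T(x,a)$ is at most the cost of $(f,N)$.
\end{lemma}
\begin{proof}
Let $\chi(t):=\min\{1,t/\delta,(T-t)/\delta\}$. The pair $(f-\delta\chi e_2,N\mathbf 1_{\{\chi=1\}})$ is admissible from $x$ to $a$ in $D_\delta$. It changes $f'+G$ by $-\delta\chi'e_2-\delta\chi\Gamma e_2-N\mathbf 1_{\{\chi<1\}}$, which tends to $0$ in $L^2$.
\end{proof}

We arrive at the optimal constants.

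\begin{theorem}\label{MAIN}
Let $k\geqslant1$. For every $n$, every symmetric positive definite $\Gamma$, every convex domain $D\ni0$ and all observation times,
\[
\kappa_k^{-1}J^{\R^n}\leqslant J^D\leqslant\kappa_kJ^{\R^n}\qquad\text{on }D^k.
\]
In the first inequality $\kappa_k^{-1}$ cannot be replaced by a larger constant, even if $n=2$ and $D$ is a square with $0,a_1,\dots,a_k$ in its interior. In particular, the constant in Proposition \ref{COMP} is optimal.
\end{theorem}
\begin{proof}
Both inequalities are cases of Proposition \ref{COMP}. For the optimality, take $\Gamma=\Gamma_M$, $a_1=\dots=a_k=e_1$ and $t_i=T+(i-1)\eta$, with $T,\eta>0$.

For any smooth $y$ with values in $[0,1]$, the pair $(f,N)=(ye_1,-Mye_2)$ is admissible in $Q$, and $G=ye_1$. We choose $y(t)=\sinh t/\sinh T$ on $[0,T]$, and $y=1$ on the later intervals. Lemma \ref{SHIFT}, applied on each interval, gives for every $M$
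\[
\limsup_{\delta\downarrow0}J^{Q_\delta}\leqslant\frac1{1-e^{-2T}}+\frac{(k-1)\eta}2.
\]
By (\ref{lim}), $J^{\R^2}\to k+1/(2T)$ as $M\to\infty$. Let $\delta\downarrow0$, then $M\to\infty$, and then $\eta\downarrow0$. We conclude that the supremum of $J^{\R^2}/J^{Q_\delta}$ is at least $(k+1/(2T))(1-e^{-2T})$. It remains to take the supremum over $T$.
\end{proof}

The same constant governs level-crossing probabilities of the kind studied in \cite{HMS}. We write $\pp_0$ for the law of the processes started at $0$.

\begin{corollary}\label{LEVEL}
For every convex domain $D\ni0$, every $v\neq0$ and all $b,T>0$,
\[
\limsup_{\epsilon\to0}\epsilon\log\pp_0\big(\ip v{Y^\epsilon_T}\geqslant b\big)\leqslant
\frac1{\kappa_1}\lim_{\epsilon\to0}\epsilon\log\pp_0\big(\ip v{X^\epsilon_T}\geqslant b\big).
\]
No larger constant is valid for all symmetric positive definite $2\times2$ matrices $\Gamma$ and all squares with $0$ in their interior.
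\end{corollary}
\begin{proof}
The limit on the right equals $-\inf\{V_T(0,a):\ip va\geqslant b\}=-b^2/\ip v{\phi_T(\Gamma)^{-1}v}$. So the inequality follows from the $\LDP$ upper bound and Theorem \ref{MAIN}.

In the example above with $k=1$, take $v=\phi_T(\Gamma_M)e_1$ and $b=\theta\ip v{e_1}$, where $0<\theta<1$. The limit on the right is then $-\theta^2V_T(0,e_1)$. By the $\LDP$ lower bound, the left-hand side is at least $-V_T^{Q_\delta}(0,e_1)$. Let $\theta\uparrow1$.
\end{proof}

\section{Monotonicity of the decay rate under reflection}\label{SEC5}
In this section we decide when reflection can make a rare event exponentially less likely, for the process started at the mean. We first record some properties of $\vartheta(s):=s\coth s$, which is related to $\phi_T$ by $2\phi_T(\gamma)=\gamma+\vartheta(\gamma T)/T$. Square brackets denote divided differences.

\begin{lemma}\label{PHI}
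{\rm(i)} We have $0<\vartheta'(s)<1$ for $s>0$, and $\vartheta''$ is positive and strictly log-concave.

{\rm(ii)} For $T>0$, $\phi:=\phi_T$ and $0<\gamma_1<\gamma_2<\gamma_3$,
\[
\phi[\gamma_1,\gamma_1,\gamma_2]\;\phi[\gamma_3,\gamma_3,\gamma_2]<\phi[\gamma_1,\gamma_3,\gamma_2]^2.
\]
\end{lemma}
\begin{proof}
(i) The subtraction formula for $\tanh$ gives
\[
\int_\R\big(1-\tanh y\,\tanh(y-s)\big)\,\DD y=\coth s\int_\R\big(\tanh y-\tanh(y-s)\big)\,\DD y=2\vartheta(s).
\]
Differentiating and shifting $y$, we get $2\vartheta'(s)=\int_\R\tanh(y+s)\sech^2y\,\DD y$, which lies in $(0,2)$ for $s>0$. Differentiating again gives $2\vartheta''=\sech^2*\sech^2$. Convolution preserves log-concavity \cite{Pr}, so $\log\vartheta''$ is concave. It is also real-analytic and not affine, and hence strictly concave.

(ii) The function $g(s):=\phi[s,\gamma_2]$ has derivative $g'(s)=\phi[s,s,\gamma_2]>0$. Let $m$ be the M\"obius function, possibly affine, that agrees with $g$ at $\gamma_1,\gamma_2,\gamma_3$. As these three values are increasing, $m$ maps $[\gamma_1,\gamma_3]$ onto $[g(\gamma_1),g(\gamma_3)]$ and has no pole there. Put
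\[
r(s):=\phi(\gamma_2)+(s-\gamma_2)m(s),\qquad\Delta(s):=\phi(s)-r(s)=(s-\gamma_2)\big(g(s)-m(s)\big).
\]
Then $\Delta$ vanishes at $\gamma_1,\gamma_2,\gamma_3$, and $\Delta'(\gamma_2)=0$. By Rolle's theorem there are points
\[
\gamma_1<s_1<\zeta_1<\gamma_2<\zeta_3<s_3<\gamma_3\quad\text{with}\quad\Delta'(s_i)=\Delta''(\zeta_i)=0.
\]
The function $r''$ is either constant or of the form $C(s-s_0)^{-3}$ with $s_0\notin[\gamma_1,\gamma_3]$. Since $r''(\zeta_1)=\phi''(\zeta_1)>0$, it is positive and log-convex on $[\gamma_1,\gamma_3]$. By (i), $\log\phi''-\log r''$ is strictly concave there. It vanishes at $\zeta_1$ and $\zeta_3$, so $\Delta''<0$ on $[\gamma_1,s_1]$ and on $[s_3,\gamma_3]$.

Consequently $\Delta'(\gamma_1)>0>\Delta'(\gamma_3)$, which means that $g'(\gamma_i)<m'(\gamma_i)$ for $i=1,3$. Every M\"obius function satisfies $m'(\gamma_1)m'(\gamma_3)=m[\gamma_1,\gamma_3]^2$. Therefore $g'(\gamma_1)g'(\gamma_3)<g[\gamma_1,\gamma_3]^2$, as claimed.
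\end{proof}

Since $\phi_T$ is convex, $V_T(0,a)=\ip a{\phi_T(\Gamma)a}$ is bounded below by Jensen's inequality, and above by replacing $\phi_T$ with a chord. Corollary \ref{JEN} says that the first bound survives convex reflection. We now show that the second does too.

\begin{proposition}\label{CHORD}
Let the spectrum of $\Gamma$ lie in $[\gamma_1,\gamma_2]$, where $0<\gamma_1<\gamma_2$. Let $L$ be the affine function that agrees with $\phi_T$ at $\gamma_1$ and $\gamma_2$. For every convex domain $D$ containing $0$ and $a$,
\[
V^D_T(0,a)\leqslant\ip a{L(\Gamma)a}.
\]
\end{proposition}
\begin{proof}
For $t>0$, define $\alpha_t$ and $\beta_t$ by $\alpha_t+\beta_t\gamma_j=\gamma_j\coth(\gamma_jt)$ for $j=1,2$. Then $2L(\gamma)=\gamma+\alpha_T+\beta_T\gamma$. Lemma \ref{PHI}(i) gives $0<\beta_t<1$. We have $\alpha_t>0$ because $\coth$ is decreasing, and $\alpha_t\geqslant1/t-\gamma_1$ because $\vartheta\geqslant1$.

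The function $\psi(t)=\gamma\coth(\gamma t)$ solves $\psi'=\gamma^2-\psi^2$. Hence the concave quadratic polynomial
\[
\gamma\mapsto\alpha_t'+\beta_t'\gamma+(\alpha_t+\beta_t\gamma)^2-\gamma^2
\]
vanishes at $\gamma_1$ and $\gamma_2$, and is nonnegative between them. Thus, for all $y\in\R^n$,
\begin{equation}\label{ric}
\alpha_t'|y|^2+\beta_t'\|y\|^2\geqslant|\Gamma y|^2-|\alpha_ty+\beta_t\Gamma y|^2.
\end{equation}

We build a path backwards from $a$. Solve $z'(s)\in-(\alpha_{T-s}+\beta_{T-s}\Gamma)z(s)-\NN_D(z(s))$ on $[0,T)$ with $z(0)=a$, and put $f(t):=z(T-t)$. Since $\NN_D(f)$ is a cone, we can write
\[
f'=\alpha f+\beta G,\qquad G=\Gamma f+N,\qquad N\in\NN_D(f),
\]
a.e.\ on $(0,T]$. As $0\in D$, we have $\ip Nf\geqslant0$. So $(|f|^2)'\geqslant2\alpha|f|^2$, and $|f(t)|\leqslant|a|\exp(-\int_t^T\alpha_s\,\DD s)\to0$ as $t\downarrow0$.

By (\ref{orth}), $\beta\ip NG=-\alpha\ip Nf\leqslant0$. Using this, and (\ref{orth}) once more, we find
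\[
|\Gamma f|^2=|G-N|^2\geqslant|G|^2+|N|^2,\qquad
|\alpha f+\beta\Gamma f|^2=|f'-\beta N|^2=|f'|^2+\beta^2|N|^2.
\]
Let $H(t):=\alpha_t|f(t)|^2+\beta_t\|f(t)\|^2\geqslant0$. By (\ref{ric}),
\[
H'=\alpha'|f|^2+\beta'\|f\|^2+2|f'|^2\geqslant|f'|^2+|G|^2+(1-\beta^2)|N|^2.
\]
Therefore $\int_0^T(|f'|^2+|G|^2)\,\DD t\leqslant H(T)$. In particular $(f,N)$ is admissible from $0$ to $a$. By (\ref{cost}), its cost is at most $\frac12(\|a\|^2+H(T))=\ip a{L(\Gamma)a}$.
\end{proof}

For $x=0$ this sharpens Proposition \ref{UP}. It also sharpens the bound $\|a\|^2/(1-e^{-2\gamma_1T})$, which corresponds to the estimate of \cite{GLR} and \cite[Eq.\ (24)]{CCG} for smooth $\gamma_1$-convex potentials. Both comparisons follow by checking the affine functions involved at $\gamma_1$ and $\gamma_2$.

\vb

In the opposite direction we confine the process to a thin slab, in which it behaves like an $\OU$ process with a compressed drift matrix. The link between compressions and second divided differences used below goes back to the work of Kraus \cite{Kr} and Davis \cite{Da} on matrix convexity.

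\begin{proposition}\label{SLAB}
Let $T>0$, and let $\Gamma$ have at least three distinct eigenvalues. Then there are a unit vector $\nu$, a point $a\perp\nu$ and $\delta>0$ such that $V^D_T(0,a)>V_T(0,a)$ for $D=\{y:|\ip\nu y|\leqslant\delta\}$.
\end{proposition}
\begin{proof}
Write $\phi=\phi_T$. Take unit eigenvectors $u_1,u_2,u_3$ with eigenvalues $\gamma_1<\gamma_2<\gamma_3$, and let $W$ be their span. For small $\eta>0$, let $\nu$ be the unit vector in the direction of $\eta u_1+u_2+\eta u_3$. Let $P$ be the orthogonal projection onto $E:=\nu^\perp$, and $\Gamma_E:=P\Gamma|_E$.

The plane $E\cap W$ is invariant under $\Gamma_E$. It has an orthonormal basis $v_1,v_3$ of eigenvectors of $\Gamma_E$, whose eigenvalues $\mu_i$ tend to $\gamma_i$ as $\eta\downarrow0$, for $i=1,3$. We have $(\Gamma-\mu_i)v_i=b_i\nu$. Here $b_i\neq0$, because no eigenvector of $\Gamma$ in $W$ is orthogonal to $\nu$. Newton's formula
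\[
\phi(s)=\phi(\mu_i)+\phi[\mu_i,\mu_j](s-\mu_i)+\phi[\mu_i,\mu_j,s](s-\mu_i)(s-\mu_j),
\]
evaluated at the matrix $\Gamma$, gives
\[
\ip{v_j}{\phi(\Gamma)v_i}-\ip{v_j}{\phi(\Gamma_E)v_i}=b_ib_j\ip\nu{\phi[\mu_i,\mu_j,\Gamma]\nu},\qquad i,j\in\{1,3\}.
\]
As $\eta\downarrow0$, the matrix with entries $\ip\nu{\phi[\mu_i,\mu_j,\Gamma]\nu}$ tends to the matrix with entries $\phi[\gamma_i,\gamma_j,\gamma_2]$. The latter has negative determinant by Lemma \ref{PHI}(ii). We can therefore fix $\eta>0$ and $a\in E\cap W$ such that
\begin{equation}\label{gap}
\ip a{\phi(\Gamma_E)a}>\ip a{\phi(\Gamma)a}=V_T(0,a).
\end{equation}

Now let $(f,N)$ be admissible from $0$ to $a$ in the slab. Then $PN=0$, so
\[
P(f'+G)=(Pf)'+\Gamma_EPf+\ip\nu f\,P\Gamma\nu.
\]
The path $Pf$ joins $0$ to $a$ in $E$. By (\ref{free}) for $\Gamma_E$ and the triangle inequality in $L^2$,
\[
\sqrt{2V^D_T(0,a)}\geqslant\sqrt{2\ip a{\phi(\Gamma_E)a}}-\delta\,|\Gamma\nu|\sqrt T.
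\]
For small $\delta$ the claim follows from (\ref{gap}).
\end{proof}

\begin{theorem}\label{SIGN}
Fix $T>0$ and a symmetric positive definite $\Gamma$. Let $D$ range over the convex domains containing $0$, and $a$ over $D$.
\begin{itemize}
\item[\rm(i)] If $\Gamma$ has a single eigenvalue, then always $V^D_T(0,a)=V_T(0,a)$.
\item[\rm(ii)] If $\Gamma$ has exactly two distinct eigenvalues, then always $V^D_T(0,a)\leqslant V_T(0,a)$, and strict inequality occurs.
\item[\rm(iii)] If $\Gamma$ has at least three distinct eigenvalues, then both $V^D_T(0,a)<V_T(0,a)$ and $V^D_T(0,a)>V_T(0,a)$ occur.
\end{itemize}
\end{theorem}
\begin{proof}
In cases (i) and (ii), choose $\gamma_1<\gamma_2$ such that the spectrum lies in $\{\gamma_1,\gamma_2\}$. Then $L(\Gamma)=\phi_T(\Gamma)$, and Proposition \ref{CHORD} gives $V^D_T(0,a)\leqslant V_T(0,a)$. In case (i), Corollary \ref{JEN} gives the reverse inequality.

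If $a\neq0$ is not an eigenvector, then $|a|^2\phi_T(\gamma_a)<V_T(0,a)$ by strict convexity of $\phi_T$. So the half-space of Corollary \ref{JEN} strictly lowers the decay rate in cases (ii) and (iii). Proposition \ref{SLAB} completes the proof.
\end{proof}

\section{Discussion on the assumptions}\label{SEC6}
We finally examine the role of convexity, of symmetry, and of the starting point in (\ref{main}).

Let first $D$ be the closure of a bounded connected open set with smooth boundary, not necessarily convex. At boundary points, let $\NN_D(y)$ be the outward normal ray. The decay rate of the normally reflected process is again the infimum of the cost over admissible pairs \cite{AO,DP}. Identities (\ref{orth}) and (\ref{cost}) still hold, since the velocity of a path in $D$ is tangential at almost every time spent on the boundary. Here the optimal constant has a simpler proof, and it is strictly smaller than $\kappa_1^{-1}$.

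\begin{proposition}\label{NONCONVEX}
Let $\Gamma$ be symmetric positive definite. For every bounded smooth domain $D$ containing $0$ and $a$, we have $V^D_T(0,a)\geqslant\frac34V_T(0,a)$. The constant $\frac34$ cannot be increased, even if $n=2$ and the points $0$ and $a$ are interior.
\end{proposition}
\begin{proof}
We have $|G|^2+\frac14|f'|^2\geqslant\ip G{f'}$, and the right-hand side integrates to $\frac12\|a\|^2$. By (\ref{cost}), every admissible pair therefore costs at least
\[
\frac34\|a\|^2+\frac38\int_0^T|f'|^2\,\DD t\geqslant\frac34\Big(\|a\|^2+\frac{|a|^2}{2T}\Big)\geqslant\frac34V_T(0,a).
\]
The last step is Proposition \ref{UP} for $\R^n$.

For the optimality take $T=1$, $a=e_1$ and $\Gamma=\Gamma_M$. For $\eta>0$ and $t\in[0,1]$, put
\[
h(t):=t\sqrt{\frac{1+\eta}{t+\eta}},\qquad\theta(t):=\frac{h(t)-t}M\geqslant0,\qquad f(t):=(t,\theta(t)).
\]
Let $D$ be a bounded smooth domain whose boundary contains the arc traced by $f$, and which lies locally above this arc. We have $\Gamma_Mf=(h,Mh+\theta)$. Its inner product with the inward normal $(-\theta',1)$ is $h(M-\theta')+\theta$, which is nonnegative for large $M$. So we may choose $N$ to cancel the normal component of $\Gamma_Mf$. This leaves
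\[
G=(hh'+\theta\theta')\,\frac{f'}{|f'|^2}.
\]
As $M\to\infty$, the cost tends to $\frac12\int_0^1(1+hh')^2\,\DD t$. As $\eta\downarrow0$, this tends to $\frac98$, because $2hh'=(1+\eta)(1-\eta^2/(t+\eta)^2)\to1$ boundedly on $(0,1]$. By (\ref{lim}), $V_1(0,e_1)\to\frac32$. An application of Lemma \ref{SHIFT} finishes the proof.
\end{proof}

Without symmetry of $\Gamma$ there is no positive constant, even for squares and a positive definite symmetric part. Take
\[
\Gamma=\begin{pmatrix}\eta&-1\\1&1\end{pmatrix},\qquad\eta>0,\qquad y(t):=\frac{\sinh\eta t}{\sinh\eta T}.
\]
The pair $(ye_1,-ye_2)$ is admissible in $Q$, and has cost $\phi_T(\eta)\leqslant\eta+1/(2T)$. On the other hand $V_T(0,e_1)\geqslant\frac12\ip{e_1}{\Sigma^{-1}e_1}$ for all $T$, where $\epsilon\Sigma$ is the stationary covariance matrix of $\OU$. This matrix solves $\Gamma\Sigma+\Sigma\Gamma^\top=I$, so as $\eta\downarrow0$,
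\[
\Sigma\to\begin{pmatrix}3/2&-1/2\\-1/2&1\end{pmatrix},\qquad\tfrac12\ip{e_1}{\Sigma^{-1}e_1}\to\tfrac25.
\]
By Lemma \ref{SHIFT}, the ratio $V^{Q_\delta}_T(0,e_1)/V_T(0,e_1)$ can be made arbitrarily small.

\vb

Nor can the starting point in (\ref{main}) be arbitrary. For $\Gamma=\Gamma_M$ the path $e^{-t}e_1$ has zero cost in $Q$, whereas $V_T(e_1,e^{-T}e_1)>0$. Besides Theorem \ref{LOW}, what remains true for symmetric $\Gamma$ and convex domains $D,D'$ containing $x$ and $a$ is
\[
V^D_T(x,a)+\|x\|^2\leqslant2\big(V^{D'}_T(x,a)+\|x\|^2\big).
\]
This follows from Proposition \ref{UP} and the second bound in (\ref{easy}). The factor $2$ is optimal. Indeed, take $x=a=e_1$, $D=\R^2$ and $D'=Q$. Then the left-hand side tends to $2$ as $M\to\infty$, by (\ref{lim}), while $V^Q_T(e_1,e_1)+1\leqslant1+T/2$, and $T$ can be taken small.

\vb

We have not determined the best constant $C$ for which $V^D_T(0,a)\leqslant C\,V_T(0,a)$ holds for all $T$, all symmetric positive definite $\Gamma$ and all convex $D$ containing $0$ and $a$. Theorems \ref{MAIN} and \ref{SIGN} show that $C=1$ for $n\leqslant2$, and that $1<C\leqslant\kappa_1$ for every $n\geqslant3$.

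\end{document}
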